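# Link-Local Impulsive Congestion Control: How Closely Can Routers Implement the Optimal Threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the long-run average α-fairness criterion, a TCP flow should be notified of congestion when its rate reaches a threshold. This threshold depends on the sum of the link prices along the route, which no single link knows. We ask how closely it can be implemented when all links use one memoryless randomized rule, based on the current rate and their own price. Let $b$ be the decrease factor of the protocol. On routes of at most $H$ links, the narrowest band around the optimal threshold in which almost all peaks can be kept has limiting ratio exactly $\min\{H^{1/\alpha},1/b\}$. For every $H\ge2$, the minimax regret is of order $(1-b)^2$ as $b\to1$, whereas RED-type marking has regret of order $1-b$. For routes of unrestricted length and $\max\{1,\alpha\}\ln(1/b)\le1/20$, we obtain the minimax regret in closed form. It is approached by a comb of soft thresholds placed in geometric progression.

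**Keywords:** optimal impulsive control; alpha-fairness; active queue management; decentralized control; minimax regret.

## 1 Introduction

In the utility-based approach to Internet congestion control, each link has a price and each flow should respond to the total price of its route [1]. Active Queue Management (AQM) schemes such as RED [2] and REM [3] form this sum without any communication, because the intensities of independent random notifications add up. The drawback is an irregular saw-tooth, whose stationary law was computed in [4, 5].

Avrachenkov, Habachi, Piunovskiy and Zhang [6] optimized the notification times themselves. They found that the best saw-tooth is perfectly regular, and proposed a threshold-based AQM scheme in place of RED. Their threshold is a function of the route price. Thresholds, however, do not add up: if each link applies the threshold for its own price, only the most expensive link ever acts. It is therefore natural to ask how closely the links of a network can implement the scheme of [6].

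We have not found this question in the literature. The sequel [7] treats a single resource, whose price is computed from global information. Adler, Cai, Shapiro and Towsley [8] characterize marking schemes from which a receiver can estimate the route price. Here nothing is estimated, since the source runs its usual protocol. MaxNet [9] replaces the sum of the prices by their maximum, which changes the objective.

We study memoryless randomized rules, common to all links, that send one notification at a time. The results are as follows.

(a) For all protocol parameters and route lengths, we find the exact accuracy with which the optimal threshold can be reproduced (Theorem 1).

(b) We bound the minimax regret on both sides for all parameters. We determine it exactly when route lengths are unrestricted and $\max\{1,\alpha\}\ln(1/b)\le1/20$ (Theorem 2).

(c) As $b\to1$, RED-type marking is worse than the minimax regret by a factor of order $1/(1-b)$. For $b\ge1/2$, every rule that gains a large factor over this benchmark has exponentially long transients on some route (Theorem 3).

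Our construction lets the flow change its operating point only through rare events. This idea comes from finite-memory statistics, namely from Hellman and Cover [10] and from Hellman's machine that imitates a quantizer [11]. There the number of states is prescribed and the transitions are freely chosen. Here the state is the continuous sending rate, and the quantization is forced by the dynamics of the protocol.

Section 2 describes the model and proves three lemmas. Section 3 contains the main theorems, and Section 4 concludes.

## 2 Preliminary results

### 2.1 The controlled process and the local rules

Fix $a>0$, $\gamma\in[0,1]$, $b\in(0,1)$ and $\alpha>0$. Between notifications the rate of a flow climbs according to $\dot x=ax^\gamma$. A notification at rate $p$, called a *peak*, cuts the rate to $bp$.

A *route* is a finite list $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$ of positive link prices, with sum $\Lambda$. The network objective of [6] splits over the flows, and each flow earns

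$$J=\liminf_{T\to\infty}\frac1T\int_0^T\big(U(x(t))-\Lambda x(t)\big)\,dt .$$

Here $U(x)=x^{1-\alpha}/(1-\alpha)$, or $U(x)=\ln x$ if $\alpha=1$.

Let $Z$ have density proportional to $z^{-\gamma}$ on $[b,1]$. The regular saw-tooth with peak $p$ earns $v(p)=\mathbb E[U(pZ)-\Lambda pZ]$. This is largest at

$$\bar x=\bar x(\Lambda)=\left(\frac{\mathbb EZ^{1-\alpha}}{\Lambda\,\mathbb EZ}\right)^{1/\alpha},$$

which is the optimal threshold of [6, Theorem 3]. That theorem excludes $\alpha=1$ and $\alpha+\gamma=2$. We use $v(\bar x)$ only as a benchmark and allow these cases.

**Definition 1.** A *local rule* assigns to each price $\lambda>0$ a continuous nondecreasing function $R_\lambda:(0,\infty)\to[0,\infty)$ with $R_\lambda(0+)=0$, also regarded as a measure. A link with price $\lambda$ lets the rate climb from $x$ to $y$ without a notification with probability $e^{-R_\lambda(x,y]}$, independently of the past and of the other links. The *hazard* of a route is $R=\sum_iR_{\lambda_i}$.

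For example, a link that notifies with intensity $\mu(\lambda,x)$ per unit time has $R_\lambda(dx)=\mu(\lambda,x)\,dx/(ax^\gamma)$. Hard thresholds arise as limits. A rule may depend on $a,b,\alpha,\gamma$, and its dependence on $\lambda$ is arbitrary.

We measure the loss in units of the price paid under the optimal policy. For $H\in\{1,2,\dots,\infty\}$, define the *regret* and the *minimax regret* by

$$r(\boldsymbol\lambda)=\frac{v(\bar x)-J}{\Lambda\bar x\,\mathbb EZ},\qquad V_H=\inf_{\text{local rules}}\ \sup_{\boldsymbol\lambda:\ k\le H}r(\boldsymbol\lambda).$$

Direct substitution shows that the regular saw-tooth with peak $y\bar x$ has regret

$$\ell(y)=\int_1^y(1-s^{-\alpha})\,ds .$$

This function decreases on $(0,1]$ and increases on $[1,\infty)$. For $\kappa>1$ put

$$y_\kappa=\left(\frac1{\kappa-1}\int_1^\kappa s^{-\alpha}ds\right)^{1/\alpha},\qquad \Psi(\kappa)=\ell(y_\kappa)=\ell(\kappa y_\kappa).$$

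Thus $\ell<\Psi(\kappa)$ exactly on $(y_\kappa,\kappa y_\kappa)$, and $\Psi(\kappa)$ lies between $\ell(\kappa^{-1/2})$ and $\ell(\kappa^{1/2})$.

Throughout, $\varepsilon=\ln(1/b)$, $h=\alpha\varepsilon$ and $\bar\alpha=\max\{1,\alpha\}$. Since $\frac{d}{dz}\ell(e^z)=\alpha z\int_0^1e^{(1-\alpha s)z}ds$, we have

$$\tfrac{\alpha}{2}z^2e^{-\bar\alpha|z|}\le\ell(e^z)\le\tfrac{\alpha}{2}z^2e^{\bar\alpha|z|}.\tag{1}$$

### 2.2 The balance equation for the peaks

**Lemma 1.** *Fix a rule and a route. Either $J=-\infty$ almost surely for every initial rate, or the route is stable in the following sense. The long-run frequencies of the peaks are proportional to a measure $n$, finite on bounded sets, such that*

$$n(dp)=n(p,p/b]\,R(dp),$$

*the measure $\nu(dp)=p^{1-\gamma}n(dp)$ is a probability, and, almost surely for every initial rate,*

$$r(\boldsymbol\lambda)=\int\ell(p/\bar x)\,\nu(dp).\tag{2}$$

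*If the Markov chain of peaks has an invariant law with finite mean, the route is stable and $n$ is proportional to that law.*

The measure $\nu$ weights each peak $p$ by the time needed to climb from $bp$ to $p$. For an unstable route we set $\nu=0$ and $r=\infty$.

*Proof.* A climb started below $M$ passes $M$ with probability at least $e^{-R(M)}$. As the rate is bounded on bounded time intervals, notifications cannot accumulate.

If $x(t)\to\infty$ almost surely from every initial rate, then $J=-\infty$. Otherwise some rate $z$ is passed upwards infinitely often with positive probability. These passages are then regeneration times with almost surely finite cycles. They occur from every initial rate, because a cycle passes any given higher rate with positive probability.

Let $n(A)$ be the mean number of peaks in $A$ during a cycle. For $M>z$, the number of passages through $M$ in a cycle has a geometric tail. Between such passages, the mean number of peaks below $M$ is at most $e^{R(M)}$. Hence $n(0,M]<\infty$.

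A cycle crosses each rate $p$, with countably many exceptions, equally often upwards and downwards. The mean number of upward passages is therefore $n(p,p/b]$, and the definition of the hazard gives the balance equation. For the same reason, the mean integral of $f(x(t))$ over a cycle, for $f\ge0$, equals

$$\int n(dp)\int_{bp}^p\frac{f(x)}{ax^\gamma}\,dx=\text{const}\cdot\int\mathbb Ef(pZ)\,p^{1-\gamma}n(dp).$$

If the mean cycle length is infinite, the fraction of time spent in each $(0,M]$ tends to zero, so $J=-\infty$. If it is finite, we normalize $n$ and obtain (2) from the renewal-reward theorem.

Finally, a stationary sequence of peaks does not tend to infinity, so it regenerates. The ergodic theorem and the law of large numbers over cycles show that its law is proportional to $n$. A finite mean then makes the mean cycle length finite. ∎

From now on we describe a rate $x$ by its *level* $u=\varepsilon^{-1}\ln x$, keeping the same letters for the measures. A notification lowers the level by one. The optimal level is $\bar u(\Lambda)=\bar u(1)-h^{-1}\ln\Lambda$, and

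$$n(du)=w(u)R(du),\qquad w(u):=n(u,u+1],\qquad \nu(du)=e^{(1-\gamma)\varepsilon u}n(du).\tag{3}$$

None of these measures has atoms.

**Lemma 2.** *On a stable route, $w(s)\ge e^{-R(t,s]}w(t)$ for $t\le s$. If also $s\le t+1$, then*

$$w(s)\big(1-e^{-R(s,t+1]}\big)\le e^{-R(t,s]}w(t).$$

*Proof.* By (3), $dw(u)=n(1+du)-w(u)R(du)$. Variation of constants gives

$$e^{-R(t,s]}w(t)\le w(s)\le e^{-R(t,s]}w(t)+n(t+1,s+1].$$

For $s\le t+1$, the right inequality says that $n(s,t+1]\le e^{-R(t,s]}w(t)$. The left inequality, applied from $s$, gives

$$n(s,t+1]=\int_s^{t+1}w\,dR\ge w(s)\big(1-e^{-R(s,t+1]}\big).\qquad∎$$

The next lemma shows that two similar hazards cannot produce well separated peak distributions. Only the hazard near the two distributions enters the exponent.

**Lemma 3.** *Let two stable routes have hazards with $\rho R\le R'\le R$, where $\rho>0$. Suppose that $\nu(u_-,u_0]\ge1-\pi$ and $\nu'(u_0,u_+]\ge1-\pi$ for some $u_-<u_0<u_+$ and $\pi<1$. Then*

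$$\nu'(-\infty,u_0]\;\nu(u_0,\infty)\ \ge\ (1-\pi)^2\,\Theta,\qquad \Theta:=\rho^{2\lceil u_+-u_-\rceil}e^{-(R-R')(u_-,u_+]}.$$

*Proof.* Take $m>0$ with $m\,\nu(u_0,\infty)<1-\pi$. We argue as in the rising sun lemma. The continuous function $s\mapsto\nu'(u_0,s]-m\nu(u_0,s]$ vanishes at $u_0$ and is positive for $s\ge u_+$. It therefore attains its minimum over $[u_0,\infty)$ at some $s<u_+$.

It follows that $\nu'(s,t]\ge m\nu(s,t]$ for all $t>s$. The density $dn/d\nu$ is the same nonincreasing function on both routes, so also $n'(s,t]\ge m\,n(s,t]$.

For $u\in(s-1,s]$ write $w=y+f$, where $y(u)=n(u,s]$ and $f(u)=n(s,u+1]$. Then $-dy=(y+f)\,dR$ and $y(s)=0$. Solving this equation gives

$$n(du)=\left[f(u)+\int_u^se^{R(u,t]}f(t)\,R(dt)\right]R(du).$$

The same formula holds on the second route, where the corresponding function is at least $mf$. Comparing the two formulas, we obtain

$$n'(du)\ge m\rho^2e^{-(R-R')(u,s]}\,n(du)\qquad\text{on }(s-1,s].$$

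This step used the inequality between $n'$ and $n$ only within $(s,s+1]$. We may therefore repeat it from $s-1$, with $m$ replaced by $m\rho^2e^{-(R-R')(s-1,s]}$, and continue downwards. As $s<u_+$, we get $n'\ge m\Theta\,n$ on $(u_-,u_0]$, and hence

$$\nu'(u_-,u_0]\ge m\Theta(1-\pi).$$

Taking the supremum over the admissible $m$ completes the proof. ∎

## 3 Application to active queue management

### 3.1 Solving the threshold implementation problem

Let $\kappa_H=\min\{H^{1/\alpha},1/b\}$. Given $\theta>0$ and $\kappa>1$, the *band* of a route is the set of rates $(\theta\bar x(\Lambda),\kappa\theta\bar x(\Lambda)]$.

**Theorem 1.** *Let $\alpha>0$, $\gamma\in[0,1]$, $b\in(0,1)$ and $1\le H\le\infty$.*

*(a) If $\kappa>\kappa_H$, then for all $\theta,\eta>0$ some local rule gives $\nu(\text{band})\ge1-\eta$ on every route with at most $H$ links. The rule can be chosen so that the peaks outside the band contribute at most $\eta$ to (2).*

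*(b) If $1<\kappa<\kappa_H$, there is $\eta>0$ such that, for every local rule and every $\theta$, some route with at most $H$ links has $\nu(\text{band})<1-\eta$.*

*Proof.* (a) We use two constructions.

*The power rule, for $\kappa>H^{1/\alpha}$.* For $N\ge1$ and $\theta'>0$ let

$$R_\lambda(x)=\left(\frac{x}{\theta'\bar x(\lambda)}\right)^{\alpha N}.\tag{4}$$

Successive peaks satisfy $R(p_{i+1})=qR(p_i)+\xi_{i+1}$, where $q=b^{\alpha N}$ and the $\xi_i$ are independent standard exponential variables. This is the autoregression of [4, 5]. Its invariant peak is

$$\theta'\,\bar x(\|\boldsymbol\lambda\|_N)\,Y^{1/(\alpha N)},\qquad Y=\sum_{j\ge0}q^j\xi_j .\tag{5}$$

Since $\xi_0\le Y\le\sum_jb^{\alpha j}\xi_j$, the last factor in (5) tends to one as $N\to\infty$, together with each of its positive and negative moments. Moreover, $\Lambda/H\le\|\boldsymbol\lambda\|_N\le\Lambda$. It suffices to choose $\theta'>\theta$ with $\theta'H^{1/\alpha}<\kappa\theta$, and then $N$ large.

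*The comb rule, for $\kappa>1/b$.* Choose $\delta\in(0,1/3)$ with $(1+4\delta)\varepsilon\le\ln\kappa$, and let $\omega=1+\delta$. For $m\in\mathbb Z$ define intervals of levels and reference prices by

$$T_m=(m\omega-2\delta,\,m\omega-\delta],\qquad S_m=(m\omega,\,m\omega+\delta],\qquad\Lambda_m=\Lambda_0e^{-h\omega m}.$$

For $K\ge1$, let $\Phi$ be carried by these intervals and uniform on each of them, with

$$\Phi(S_m)=K/\Lambda_m,\qquad\Phi(T_{m+1})=e^{-K}/\Lambda_m .$$

These masses are summable as $m\to-\infty$. Put $R_\lambda=\lambda\Phi$, so that every route has hazard $\Lambda\Phi$.

A cut in $S_m$ lands between $S_{m-1}$ and $T_m$. A cut in $T_m$ lands between $T_{m-1}$ and $S_{m-1}$. The successively entered intervals thus form a nearest-neighbour walk on $\dots,S_{m-1},T_m,S_m,\dots$, which steps down from an interval $I$ with probability $1-e^{-\Lambda\Phi(I)}$. This probability tends to one at $+\infty$ and to zero at $-\infty$. The walk therefore has an invariant law with superexponential tails, and the route is stable.

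Let $A_m=n(S_m)$, $B_m=n(T_m)$ and $\phi_m=\Lambda/\Lambda_m$. Equating the upward and downward flows across each edge of the walk gives

$$A_m=(e^{K\phi_m}-1)B_{m+1},\qquad B_{m+1}=\big(\exp(\phi_me^{-K})-1\big)A_{m+1}.$$

With $\eta_K=2\exp(-K(1-e^{-h\delta}))$, these identities imply

$$\max\{A_{m+1},B_{m+1}\}\le\eta_KA_m\quad\text{if }\phi_m\ge e^{h\delta},$$

$$\max\{A_m,B_{m+1}\}\le\eta_KA_{m+1}\quad\text{if }\phi_m\le e^{-h\delta}.$$

Now $\phi_m=e^{h(m\omega-z)}$, where $z=\bar u(\Lambda)-\bar u(\Lambda_0)$. Let $m_1$ be the least $m$ with $m\omega>z-\delta$, and $m_2$ the least with $m\omega\ge z+\delta$. All the intervals from $S_{m_1}$ to $S_{m_2}$ lie in $(z-\delta,z+1+3\delta)$. We choose $\Lambda_0$ so that this range lies in the band, and the choice does not depend on $\Lambda$.

Below $S_{m_1}$ and above $S_{m_2}$, the masses decay geometrically with ratio $\eta_K$. Both $\ell$ and the relative weight in (3) grow at most exponentially with the distance from $z$. Since $\eta_K\to0$, both assertions hold for large $K$, uniformly in $\Lambda$.

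(b) If $H=\infty$, replace it by a finite $H\ge\kappa^\alpha$. We use only that $\kappa\le H^{1/\alpha}$ and $L:=\varepsilon^{-1}\ln\kappa<1$. Suppose that $\nu(\text{band})\ge1-\eta>0$ on all routes with at most $H$ links, and put $\zeta=b^{-2}\eta/(1-\eta)$.

Consider a route whose band, in levels, is $B=(t,t+L]$. By (3), the set $(t-1,t+2]\setminus B$ has $n$-measure at most $\zeta n(B)$. For $u\in(t+L-1,t]$ we have $w(u)\ge n(B)$, so the balance equation gives

$$R(t+L-1,t]\le\zeta.\tag{6}$$

Also $w(t)\ge n(B)$ and $w(t+L)\le\zeta n(B)$. By Lemma 2,

$$R(t,t+L]\ge\ln(1/\zeta).\tag{7}$$

Now let $(t,t+L]$ be the band of the route with $H$ links of price one. By (7), $R_1(t,t+L]\ge H^{-1}\ln(1/\zeta)$.

For $t'\in[t,t+L]$, the price $\Lambda=He^{-h(t'-t)}$ is at least one. The route $(1,\Lambda-1)$, read as $(1)$ when $\Lambda=1$, has band $(t',t'+L]$. Hence $R_1(t'+L-1,t']\le\zeta$ by (6). Since $\lceil L/(1-L)\rceil$ such intervals cover $(t,t+L]$,

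$$\ln(1/\zeta)\le H\left\lceil\frac L{1-L}\right\rceil\zeta.\tag{8}$$

This fails for small $\eta$. ∎

### 3.2 Solving the minimax regret problem

**Theorem 2.** *Let $\alpha>0$, $\gamma\in[0,1]$ and $b\in(0,1)$.*

*(a) $V_1=0$, and for $2\le H\le\infty$,*

$$\frac{b^2}4\,\Psi\big(\min\{b^{-1/2},2^{1/\alpha}\}\big)\ \le\ V_H\ \le\ \Psi(\kappa_H).$$

*(b) If $\max\{1,\alpha\}\ln(1/b)\le1/20$, then*

$$V_\infty=\Psi(1/b),$$

*and this value is approached by comb rules.*

Before the proof, we note two consequences. By (1), part (a) places $V_H$ between $(\alpha/128+o(1))\varepsilon^2$ and $(\alpha/8+o(1))\varepsilon^2$ as $b\to1$. In this limit, two links cost as much as arbitrarily many, up to a constant factor. For proportional fairness ($\alpha=1$) and $b\ge0.952$, part (b) reads

$$V_\infty=y-1-\ln y,\qquad y=\frac{\ln(1/b)}{1-b}.$$

*Proof.* (a) Apply Theorem 1(a) with $\theta=y_\kappa$, and let $\eta\downarrow0$ and $\kappa\downarrow\kappa_H$. This gives the upper bound and $V_1=0$.

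For the lower bound take $H=2$, $\kappa=\min\{b^{-1/2},2^{1/\alpha}\}$, $\theta=y_\kappa$ and $\eta=b^2/4$. Then $L\le1/2$ and $\zeta\le1/3$, so (8) fails. Some route is therefore unstable or has mass at least $b^2/4$ outside its band, where $\ell\ge\Psi(\kappa)$.

(b) Write $\Psi=\Psi(1/b)$, and note that $h,\varepsilon\le1/20$. Suppose that a rule has regret at most $(1-\eta)\Psi$ on every route, for some $\eta>0$. Then all routes are stable.

The *window* of a route is the unit interval of levels $(t,t+1)$ on which the integrand of (2) is less than $\Psi$. It contains $\bar u$. Let $\Lambda(t)=\text{const}\cdot e^{-ht}$ be the price with this window.

By (1), the integrand at levels with $|u-\bar u|\ge1.2$ is at least $5.76\,e^{-1.7/20}\Psi\ge5\Psi$. Put $W=\nu(\text{window})$ and $F=\nu\{|u-\bar u|\ge1.2\}$. Then $1-W+4F\le1-\eta$. As $W+F\le1$, every route satisfies

$$W\ge\eta,\qquad W\ge4F,\qquad F\le1/5.\tag{9}$$

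We will place a window directly above a large hazard. This makes $W$ small, while Lemma 3 prevents $F$ from being equally small.

*Step 1: an upper bound on $W$.* Let $\Phi=R_1$ and $K(t)=\Lambda(t)\Phi(t,t+1]$.

If $0.95K(t)\ge\ln2$, choose $s\in[t,t+1]$ so that $0.95\Lambda(t)\Phi(s,t+1]=\ln2$. Otherwise put $s=t$. Consider the route of total price $\Lambda'=\Lambda(s)$ made of $\lceil\Lambda'\rceil-1$ links of price one and one further link. We mark its quantities with a prime. Its window is $(s,s+1)$. Since $e^{-h}>0.95$, for all sufficiently negative $t$ we have

$$R'\ge(\Lambda'-1)\Phi\ge0.95\Lambda(t)\Phi .$$

In the first case Lemma 2 gives $w'(s)\le4e^{-0.95K(t)}w'(t)$. Passing from $n'$ to $\nu'$ costs a factor of at most $e^{2\varepsilon}$, so $W'\le4.5e^{-0.95K(t)}$. In the second case this bound is trivial. Since $W'\le(W')^{3/4}$,

$$W'\le3.1\,e^{-0.71K(t)}.\tag{10}$$

By (9) and (10), $K^*=\limsup_{t\to-\infty}K(t)$ is finite. From now on let $t\to-\infty$ along a sequence on which $K(t)\to K^*$.

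*Step 2: a lower bound on $W$.* Add $m=\lceil(e^{2.4h}-1)\Lambda'\rceil$ links of price one to the primed route. The new route has hazard $R=R'+m\Phi$. Thus $\rho R\le R'\le R$ with $\rho=e^{-2.4h}+o(1)$. Its optimal level satisfies $2.4\le\bar u'-\bar u\le2.4+o(1)$.

By (9), Lemma 3 eventually applies with $\pi=1/5$ and

$$u_-=\bar u'-3.8,\qquad u_0=\bar u'-1.2,\qquad u_+=\bar u'+1.2 .$$

For $j=1,\dots,5$ we have $u_+-j\le s+1.2$, and so $\Lambda(u_+-j)\ge e^{-1.2h}\Lambda'$. Consequently,

$$(R-R')(u_-,u_+]=m\sum_{j=1}^5\frac{K(u_+-j)}{\Lambda(u_+-j)}\le5(e^{2.4h}-1)e^{1.2h}K^*+o(1)\le0.68K^*+o(1).$$

Also $\rho^{10}\ge e^{-1.2}-o(1)$ and $\nu(u_0,\infty)\le1/5$. Lemma 3 and (9) now yield

$$W'\ge4\,\nu'(-\infty,u_0]\ge4\cdot5\cdot\tfrac{16}{25}\,e^{-1.2}e^{-0.68K^*}-o(1)\ge3.8\,e^{-0.68K^*}-o(1).$$

This contradicts (10). Hence $V_\infty\ge\Psi$, and part (a) gives equality. ∎

### 3.3 Comparison with random early marking

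We call the rule (4) with $N=1$ the *RED-type rule*. It notifies with intensity proportional to $\lambda x^{\alpha+\gamma-1}$. When $\alpha+\gamma=2$, this is the usual fluid model of marking each packet with a probability proportional to the link price. By (5), its regret is the same on all routes.

**Theorem 3.** *Fix $\alpha>0$ and $\gamma\in[0,1]$.*

*(a) With the best choice of $\theta'$, the RED-type rule has regret $(1+o(1))\,\varepsilon/4$ as $b\to1$.*

*(b) There is $c=c(\alpha)>0$ with the following property. Let $b\ge1/2$, and let a local rule have worst-case regret $\sigma\le c\varepsilon$ over all routes. Then, for some route and some initial rate below $\bar x$, the mean number of notifications before the rate first reaches $\bar x$ is at least $e^{c\varepsilon/\sigma}-1$.*

*Proof.* (a) Let $q=e^{-h}$ and $X=(1-q)Y$. Then $X$ has mean one, variance $(1-q)/(1+q)\sim h/2$ and $j$-th cumulant $O(h^{j-1})$. In particular, $\mathbb E(X-1)^4=O(h^2)$ and each positive moment of $X$ stays bounded as $h\to0$. Each negative moment also stays bounded, since $X\ge(1-q)q^M\sum_{j<M}\xi_j$ with $M=\lceil1/h\rceil$.

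By Taylor's formula and Hölder's inequality,

$$\mathbb Ef(X)=f(1)+f''(1)h/4+O(h^{3/2})$$

whenever $|f'''(x)|$ is bounded by a fixed sum of powers of $x$. By (2) and (5), the regret is

$$\frac{\mathbb E\big[X^{(1-\gamma)/\alpha}\,\ell(\tau X^{1/\alpha})\big]}{\mathbb EX^{(1-\gamma)/\alpha}},$$

where $\tau>0$ is free. The minimizer satisfies

$$\tau^\alpha=\frac{\mathbb EX^{(2-\gamma-\alpha)/\alpha}}{\mathbb EX^{(2-\gamma)/\alpha}}=1+O(h).$$

For $f(x)=x^{(1-\gamma)/\alpha}\ell(\tau x^{1/\alpha})$ we then have $f(1)=O(h^2)$ and $f''(1)=1/\alpha+O(h)$. The regret is therefore $h/(4\alpha)+o(h)$.

(b) All constants below are positive and depend only on $\alpha$. By Theorem 2(a) and (1), $\sigma\ge c_1\varepsilon^2$. Put $d_k=\ln(1+1/k)/(2h)$. By (1), the integrand of (2) is at least $c_2/k^2$ when $|u-\bar u|\ge d_k$.

Choose $k=\lfloor(c_2/(4\sigma))^{1/2}\rfloor$. For small $c$ we have $k\ge2$, $k^2\ge c_2/(16\sigma)$ and $kh\le c_3$.

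Apply Lemma 3 to the routes with $k+1$ and $k$ links of price one. Let $u_0$ be the midpoint of their optimal levels, and take $u_\pm=u_0\pm2d_k$ and $\pi=1/4$. The lemma gives $\Theta\le1/9$. With $j=\lceil4d_k\rceil\le(c_3+2)/(kh)$, this implies

$$R_1(u_-,u_+]\ge\ln9-2j/k.$$

One of the $j$ consecutive unit intervals $I$ below $u_+$ therefore satisfies

$$kR_1(I)\ge2k/j-2\ge c_4\varepsilon/\sigma-2 .$$

Now consider the route with $k-1$ links of price one. Its optimal level exceeds $u_+$, and its hazard satisfies $R(I)\ge c\varepsilon/\sigma$ provided $c\le c_4/4$. Start the flow below $I$. Until it has passed $I$, every cut leaves it below $I$, and every climb passes $I$ with probability at most $e^{-R(I)}$. The mean number of cuts is thus at least $e^{R(I)}-1$. ∎

**Remark 1.** The comb also gains at the parameters of TCP Reno. Take $\gamma=0$, $b=1/2$ and $\alpha=1$. The known moment formula

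$$\mathbb EY^s=\Gamma(1+s)\prod_{j\ge1}\frac{1-q^{j+s}}{1-q^j},\qquad s>0,$$

(see [5]) gives the best RED-type regret as

$$\ln\frac83-\Gamma'(2)-\ln2\sum_{j\ge2}\frac1{2^j-1}\approx0.138 .$$

Comb rules bring the worst-case regret down to $\Psi(2)+o(1)$, where $\Psi(2)\approx0.060$.

**Remark 2.** Some restriction on $b$ is necessary in Theorem 2(b). For $\alpha=\gamma=1$, the best RED-type regret is $\ln\mathbb EY-\mathbb E\ln Y$. This stays bounded as $b\to0$, whereas $\Psi(1/b)\to\infty$. We do not claim that the constant $1/20$ is optimal.

## 4 Conclusion

A common memoryless rule cannot reproduce the optimal threshold policy of [6] once routes may have two priced links. The narrowest achievable band has limiting ratio $\min\{H^{1/\alpha},1/b\}$, so it never needs to be wider than one tooth of the saw. When $\max\{1,\alpha\}\ln(1/b)\le1/20$ and route lengths are unrestricted, this one-tooth error also gives the exact minimax regret. As $b\to1$, comb rules improve on RED-type marking by an unbounded factor, and any rule that does so has exponentially long transients on some route.

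The exact minimax regret remains open for smaller $b$, including $b=1/2$, and for finite $H\ge2$. We have not treated the discounted criterion, under which the long transients would carry a cost.
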